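# Capital Accumulation and the Comparison of Reinvestment Plans

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The owner of a stock of capital, fish, or water must repeatedly divide it between present use and uncertain future growth. Mendelssohn and Sobel (1980), hereafter MS, determined how an optimal division depends on the stock and on the length of the horizon. This note gives a short proof of their result. Its central step is to run two plans under the same disturbances and to replace them by their minimum and their maximum.

In period $t$ the stock is $x_t$. An amount $y_t\in[0,x_t]$ is reinvested, the rest is consumed, and the utility is $G(x_t,y_t)$. The next stock is

$$x_{t+1}=s(y_t,D_t), \tag{1.1}$$

where $D_1,D_2,\ldots$ are independent copies of a random variable $D$. With horizon $n$ and discount factor $\alpha\ge0$, the objective is $E\sum_{t=1}^n\alpha^{t-1}G(x_t,y_t)$. Write $f_n(x)$ for its optimal value when $x_1=x$, and $A_n(x)$ for the largest optimal first reinvestment.

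MS divide their main result among their Theorems 4.1–4.3 and 5.1–5.3. Suppose that $G$ is continuous, concave, supermodular, and nondecreasing in the stock, that each $s(\cdot,d)$ is continuous and concave, and that the finite-horizon expectations are finite. The result has three parts.

(i) $A_n(x)$ is nondecreasing in $x$. If $G(x,y)=g(x-y)$, so is the consumption $x-A_n(x)$.

(ii) If also $G\ge0$ and each $s(\cdot,d)$ is nondecreasing, then $A_n$ increases with $n$ to a limit $A$ that has the properties in (i).

(iii) If, further, $0<\alpha<1$ and the stocks obtained by never consuming have a finite expected discounted sum, then $f_n$ increases to a finite, concave, nondecreasing solution of the infinite-horizon functional equation, and $A$ attains the maximum in that equation.

All three parts are proved below, without using any result of MS or any theorem of lattice programming. The separate results of MS on pseudoconcave growth, stationary distributions, and average gain are not treated.

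The symbols $\wedge$ and $\vee$ denote minimum and maximum, taken coordinatewise for vectors, and $z^+=z\vee0$.

## 2. New Features of the Proof

The proof departs from earlier ones in three places. The first and main one is the comparison of horizons. MS, following a suggestion of Topkis, carry supermodularity in the stock and the horizon through the dynamic programming recursion. They use one theorem of Topkis (1978) to preserve this property under maximization and another to order the maximizers. Lattice programming is also the basis of the later comparisons in Hopenhayn and Prescott (1992), Amir (1996), and Light (2021). Here that induction and both theorems disappear. The shorter plan is continued with zero reinvestment, and the assumed inequalities for $G$ are added over the periods. No comparison of marginal values is needed.

Taking minima and maxima of entire paths is an established device; see Dekel, Quah, and Sinander (2024), and compare Friedman and Johnson (1997) for stochastic problems. The contribution here is its use for unequal horizons in the model of MS.

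Second, one exchange proves both halves of (i), for the same selection of optimal decisions. This replaces the derivatives and the three sign cases in MS. The exchange is the classical one underlying Topkis's monotonicity theorem. Modern proofs apply it twice, reversing the roles of consumption and saving, as in Ma, Stachurski, and Wu (2026). The gain over those proofs is slight, and no novelty is claimed for the preliminary Theorem 4.1.

Finally, all of (iii) follows from one bound on the tail of a plan. Such truncation bounds are standard. This one avoids both a contraction argument and Dini's theorem, and it makes two assumptions of MS unnecessary.

## 3. Assumptions

Stocks lie in an interval $X\subseteq[0,\infty)$. Let

$$C=\{(x,y):x\in X,\ 0\le y\le x\},\qquad \mathbf Y=\bigcup_{x\in X}[0,x].$$

The function $s$ is measurable and takes values in $X$. Each theorem specifies which of the following conditions it uses.

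(3.1) $G$ is a real-valued continuous concave function on $C$.

(3.2) $G(x,y)$ is nondecreasing in $x$.

(3.3) $G(p)+G(p')\le G(p\wedge p')+G(p\vee p')$ for all $p,p'\in C$.

(3.4) $G$ is continuous and $G\ge0$.

(3.5) Each $s(\cdot,d)$ is continuous and concave on $\mathbf Y$.

(3.6) Each $s(\cdot,d)$ is nondecreasing on $\mathbf Y$.

(3.7) $0<\alpha<1$ and $E\sum_{t\ge1}\alpha^{t-1}r_t(x)<\infty$ for all $x\in X$, where $r_1(x)=x$ and $r_{t+1}(x)=s(r_t(x),D_t)$.

Conditions (3.1)–(3.5) have the same numbers in MS. They write (3.3) in terms of differences, which is equivalent because (3.3) is an identity when $p$ and $p'$ are ordered. Condition (3.6) is their (3.7), and (3.7) combines their (5.7) and (5.10). Their (3.9) is the constraint $0\le y\le x$.

## 4. Optimal Policies

Set $f_0=0$ and, for $n\ge1$,

$$W_n(y)=\alpha Ef_{n-1}(s[y,D]),\qquad J_n(x,y)=G(x,y)+W_n(y),\qquad f_n(x)=\sup_{0\le y\le x}J_n(x,y). \tag{4.1}$$

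As is tacit in MS, the expectations in (4.1) are taken to be finite. In Theorem 5.3 their finiteness is proved instead.

**Theorem 4.1.** *Under (3.1), (3.2), and (3.5), the functions $W_n$ and $f_n$ are continuous and concave, and $f_n$ is nondecreasing. Moreover, $J_n(x,\cdot)$ has a largest maximizer $A_n(x)$, which is a Borel function of $x$.*

*Proof.* Suppose $f_{n-1}$ is continuous, concave, and nondecreasing, as $f_0$ is. Then the random function $\phi(y)=f_{n-1}(s[y,D])$ is continuous and concave. On $[0,b]$, for $b\in X$, concavity places it between the integrable variables $\mu=\phi(0)\wedge\phi(b)$ and $2\phi(b/2)-\mu$. Thus $W_n$ is concave and, by dominated convergence, continuous. The same is then true of $J_n$.

Consequently $f_n(x)=\max_{0\le\theta\le1}J_n(x,\theta x)$ is continuous and $A_n(x)$ exists. Averaging optimal pairs in the convex set $C$ shows that $f_n$ is concave. It is nondecreasing by (3.2), since a feasible reinvestment remains feasible at a larger stock. If $x^j\to x$, every limit point of $A_n(x^j)$ is optimal at $x$. Hence $A_n$ is upper semicontinuous, and so Borel. ∎

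**Theorem 4.2.** *Under (3.1)–(3.3) and (3.5), $A_n$ is nondecreasing. If also $G(x,y)=g(x-y)$, then*

$$0\le A_n(x')-A_n(x)\le x'-x\qquad\text{for }x\le x'. \tag{4.2}$$

*Proof.* Take any $x,x'\in X$, and put $y=A_n(x)$, $y'=A_n(x')$, and $\delta=(x-x')^+$. It suffices to prove that $y\le y'+\delta$ whenever $x\le x'$ or $G$ has the form $g(x-y)$.

Suppose $y>y'+\delta$. Reinvest $y'+\delta$ at $x$ and $y-\delta$ at $x'$ instead. Both decisions are feasible. They lie in $[y',y]$ and add up to $y+y'$, so by concavity the sum of the two $W_n$ terms does not fall.

Nor does the sum of the two $G$ terms. If $x\le x'$, this is (3.3). If $x>x'$, the two consumptions have merely been interchanged.

Both new decisions are therefore optimal. But $y-\delta>y'$, and $y'$ was the largest optimal decision at $x'$. ∎

This proves Theorems 4.2 and 4.3 of MS. As in their statements, $s(\cdot,d)$ need not be monotone, and ties and boundary optima are allowed.

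## 5. Effects of a Longer Horizon

In this section $G\ge0$. A *plan* $\pi$ is a sequence of pairs $p_t=(x_t,y_t)\in C$ satisfying (1.1), where $p_t$ is a measurable function of $D_1,\ldots,D_{t-1}$. Let

$$U_n(\pi)=E\sum_{t=1}^n\alpha^{t-1}G(p_t).$$

Under the assumptions of Theorem 4.1, the recursion has its usual meaning:

$$J_n(p)=\max\{U_n(\pi):p_1=p\}. \tag{5.1}$$

Indeed, $J_1=G$, and for $k\ge2$ independence gives $EJ_k(p_t)\ge EG(p_t)+\alpha EJ_{k-1}(p_{t+1})$, with equality if $y_{t+1}=A_{k-1}(x_{t+1})$. Chaining these inequalities yields (5.1).

**Theorem 5.1.** *Assume (3.1)–(3.6), and let $1\le m\le n$. Then*

$$J_m(p)+J_n(p')\le J_m(p\wedge p')+J_n(p\vee p'),\qquad p,p'\in C, \tag{5.2}$$

*and $A_m(x)\le A_n(x)$ for all $x\in X$.*

*Proof.* Let $\pi$ and $\pi'$ be plans, and suppose $\pi$ reinvests nothing after period $m$. A nondecreasing function of one variable commutes with $\wedge$ and $\vee$. So by (3.6) the termwise minimum $\pi\wedge\pi'$ and maximum $\pi\vee\pi'$ are plans. Along every history,

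$$\begin{aligned}
G(p_t)+G(p'_t)&\le G(p_t\wedge p'_t)+G(p_t\vee p'_t), && t\le m,\\
G(p'_t)&\le G(p_t\vee p'_t), && t>m.
\end{aligned}$$

The first line is (3.3). The second is (3.2), because $y_t=0$. Discounting, adding up to period $n$, and taking expectations gives

$$U_m(\pi)+U_n(\pi')\le U_m(\pi\wedge\pi')+U_n(\pi\vee\pi'). \tag{5.3}$$

To obtain (5.2), let $\pi$ and $\pi'$ attain $J_m(p)$ and $J_n(p')$ in (5.1). The restriction on $\pi$ is harmless, since it does not affect $U_m(\pi)$.

With $p=(x,A_m(x))$ and $p'=(x,A_n(x))$, inequality (5.2) shows that $A_m(x)\vee A_n(x)$ is optimal for horizon $n$. Hence $A_m(x)\le A_n(x)$. ∎

The comparisons of marginal values on which the induction of MS rests are now by-products. They are not used below.

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, the functions $J_n(x,\cdot)-J_m(x,\cdot)$ and $f_n-f_m$ are nondecreasing.*

*Proof.* In (5.2), first take $p=(x,y)$ and $p'=(x,y')$ with $y\ge y'$. Then take $p=(x,A_m(x))$ and $p'=(x',A_n(x'))$ with $x\ge x'$. ∎

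**Theorem 5.2.** *Under (3.1)–(3.6), the limit $A(x)=\lim_nA_n(x)$ exists and is nondecreasing in $x$. If also $G(x,y)=g(x-y)$, then*

$$0\le A(x')-A(x)\le x'-x\qquad\text{for }x\le x'.$$

*Proof.* Theorem 5.1 gives $A_n(x)\le A_{n+1}(x)\le x$. The inequalities of Theorem 4.2 pass to the limit. ∎

The next result contains Theorems 5.2(b) and 5.3 of MS.

**Theorem 5.3.** *Under (3.1), (3.2), and (3.4)–(3.7), the functions $f_n$ increase to a finite, concave, nondecreasing function $f$, and*

$$f(x)=\max_{0\le y\le x}J(x,y),\qquad\text{where}\quad J(x,y)=G(x,y)+\alpha Ef(s[y,D]). \tag{5.4}$$

*Every limit point of $A_n(x)$ attains the maximum. In particular, $A(x)$ attains it if (3.3) also holds.*

*Proof.* The concave function $G$ has an affine majorant, and $0\le y\le x$ on $C$. Hence $G(x,y)\le c(1+x)$ for some $c\ge0$. By (3.6), every plan starting from stock $x$ has $x_t\le r_t(x)$. The periods after $n$ therefore contribute to its expected discounted utility an amount between $0$ and

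$$\varepsilon_n(x)=c\,E\sum_{t>n}\alpha^{t-1}(1+r_t(x)).$$

By (3.7), this bound is finite and tends to $0$. Now (5.1) gives¹ $J_k(x,y)\le\varepsilon_0(x)$ and

$$J_n(x,y)\le J_k(x,y)\le J_n(x,y)+\varepsilon_n(x),\qquad k\ge n. \tag{5.5}$$

Thus $f_n$ increases to a finite limit $f$, which is concave and nondecreasing by Theorem 4.1. Monotone convergence gives $J_n\uparrow J$. By (5.5) the convergence is uniform in $y\in[0,x]$, so $J(x,\cdot)$ is continuous. Finally,

$$J_n(x,y)\le f_n(x)\le J(x,A_n(x)).$$

Along a subsequence with $A_n(x)\to a$, this becomes $J(x,y)\le f(x)\le J(x,a)$ for all $y\in[0,x]$. ∎

¹ For horizon $k$, the proof of (5.1) is valid in $[0,\infty]$ and uses Theorem 4.1 only for shorter horizons. The bound $J_k\le\varepsilon_0$ thus establishes finiteness in (4.1) successively for $k=1,2,\ldots$.

MS also assume that $\partial G/\partial x$ is finite on $C$ and that $G$ is nonincreasing in $y$; these are their (5.8) and (5.9). Neither was used here. The first would exclude $G(x,y)=\sqrt{x-y}$.

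## 6. Extensions

The proof of (i)–(iii) is complete. The comparison of plans has two further consequences.

### Models without Concavity

MS state their horizon comparison without (3.1) and (3.5), and the argument above covers that case too. Assume only (3.2)–(3.4) and (3.6), with finite expectations in (4.1). Inequality (5.3) is unchanged, so it is enough to prove (5.1) with a supremum in place of the maximum. For this we need Borel decision rules that are nearly optimal.

Each $f_k$ is finite and nondecreasing. Enumerate the countable set consisting of the rationals in $X$, the least point of $X$ if there is one, and the discontinuities of $f_k$. Given $\eta>0$, fix an $\eta$-optimal decision at each point $q$ of this set. At stock $x$, use the decision belonging to the first $q$ with $q\le x$ and $f_k(q)>f_k(x)-\eta$. This rule is Borel and, by (3.2), $2\eta$-optimal.

Using these rules in place of $A_k$ and letting $\eta\downarrow0$ proves the required form of (5.1). Taking suprema then gives (5.2) and Corollary 5.1, and $A_m(x)\le A_n(x)$ follows whenever the largest maximizers exist.

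### Changes in the Discount Factor

In their Section 7, MS ask whether reinvestment rises with the discount factor. Affirmative results are known; see Amir (1996) and Light (2021, Theorem 3). An answer also follows from (5.3), through the familiar interpretation of heavier discounting as a random shortening of the horizon.

**Theorem 6.1.** *Assume (3.1)–(3.6), with finite expectations in (4.1) at discount factor $\alpha$, and let $0<\beta\le\alpha$. Let a superscript $\beta$ mark the problem with discount factor $\beta$. Then $A_n^\beta\le A_n$ for all $n$, and $A^\beta\le A$.*

*Proof.* The expectations at $\beta$ are finite because $G\ge0$. Let $\theta=\beta/\alpha$, and put $w_m=\theta^{m-1}-\theta^m$ for $1\le m<n$ and $w_n=\theta^{n-1}$. These weights are nonnegative and sum to one, and $U_n^\beta=\sum_{m=1}^nw_mU_m$.

Let $\pi$ and $\pi'$ attain $J_n^\beta(p)$ and $J_n(p')$. Setting the reinvestments of $\pi$ to zero after period $m$ changes neither $U_m(\pi)$ nor $U_m(\pi\wedge\pi')$. So (5.3) gives

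$$U_m(\pi)+J_n(p')\le U_m(\pi\wedge\pi')+J_n(p\vee p'),\qquad 1\le m\le n.$$

Averaging with the weights $w_m$ yields (5.2) with $J_n^\beta$ in place of $J_m$. As in Theorem 5.1, this implies $A_n^\beta\le A_n$. Now let $n\to\infty$. ∎
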